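# Distribution-Preserving Imputation Is Nearly Bayes-Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Imputation methods can be compared through the Wasserstein distance between the law of the completed rows and the law of the data. This criterion needs no held-out entries, but it ignores which value was given to which row. We prove that it nevertheless controls the entrywise error. For every distribution on $[0,1]^d$ and every imputation in $[0,1]^d$ that keeps the observed entries, the mean squared error is at most $24/p$ times the sum of the squared Wasserstein distance and a Bayes risk. Here $p$ is the observation rate, and the data may be missing not at random. The Bayes risk is that of a problem with fewer, noisy observations. We show that the factor $1/p$ and the noise are both necessary in general, and we remove the noise for categorical and for log-concave data. As applications, we prove an oracle inequality for the validation-free Bures-Wasserstein criterion of Bleistein, Bellet and Josse, and we determine how accurately optimal transport can be solved under an unknown missingness mechanism.

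## 1 Introduction

Anyone who fills in an incomplete table must decide whether the result can be trusted. There are two common standards. The first is *accuracy*: imputed values should be close to the hidden ones. It is usually measured by hiding more entries and running the method again. The second is *fidelity*: completed rows should be distributed like real rows. Fidelity is what matters for distributional tasks such as optimal transport (OT), and it does not require rerunning the method.

Bleistein, Bellet and Josse [1] proposed to use the second standard in place of the first. They estimate the mean and covariance of the complete data by debiasing, and select the completion closest to these moments in Bures-Wasserstein distance. Their experiments favor this rule over cross-validation, but they give no guarantee for it.

It is not clear that a guarantee should exist. A transport plan pairs individuals, so each individual must be completed correctly. A distance between distributions does not change when the rows are shuffled. This paper studies the following question:

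> *if an imputation has the right distribution, how wrong can its entries be?*

**Contributions and Outline.** Section 4 constructs imputations that have exactly the right law and are very inaccurate. Section 5 contains the main result, an inequality that holds for every distribution, imputation and dimension, and that matches these examples. It bounds the entrywise error by the Wasserstein distance plus a Bayes risk. For categorical and log-concave data we prove noiseless versions. In the categorical case, *all* distribution-preserving imputations become accurate at the same observation rate as the Bayes predictor. Section 6 returns to the problems of [1]. We prove a guarantee for their selection rule, and we treat OT with data missing not at random (MNAR), the first open direction they list.

## 2 Related Work

**Distributional Imputation.** Muzellec et al. [2] impute by minimizing an OT loss. Näf et al. [3] construct scores that reward distributional fidelity, and Kremling et al. [4] generate complete data by a Wasserstein gradient flow. These works aim to attain or to measure fidelity. We study what fidelity implies.

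**Distortion and Perception.** In image restoration, the *best* estimator with the correct law has at most twice the Bayes risk [5], and its risk is known exactly [6]. For a fixed noiseless measurement operator, an estimator that fits the data and has the correct law must be the posterior sampler [7]. Posterior sampling is also near-optimal in compressed sensing [8]. To apply [7] to missing data, the law would have to be correct conditionally on each mask. Criteria such as that of [1] see only the law averaged over masks, which leaves many imputations. We bound the *worst* of them. To our knowledge, no such comparison with the Bayes risk was known.

**Missing Not at Random.** Guarantees under MNAR typically use a Gaussian or low-rank model [9, 10], or a mechanism that is a contamination of a completely random one [11]. We make no structural assumption on the distribution. Our assumption on the mask is the semi-random model studied for matrix completion in [12].

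**Information-Theoretic Tools.** Our proofs use several known ideas. These are generalization bounds through mutual information [13], priors built from part of the data [14], the area theorem of coding theory [15], Wasserstein continuity of entropy [16], and a convexity argument of Cover and Zhang [17]. The estimator of Section 6.2 is a minimum description length estimator [18], related to minimum entropy pursuit [19]. The new step is a cancellation: an imputation with the correct law has, on average, the same posterior log-likelihood as the truth, even though it depends on the mask.

## 3 Setup and Mathematical Background

We write $\|\cdot\|$ for the Euclidean norm, $x_A$ for the restriction of $x$ to $A\subset[d]$, and $\lesssim$ for inequality up to a universal constant. Conditioning on $X_A$ always includes conditioning on $A$. A *$q$-random set* contains each index independently with probability $q$. Real random vectors have finite second moments, and logarithms are natural. Proofs are in the Appendix.

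### 3.1 Missing Values

**Data.** A row $X\sim\mu$ with $d$ entries is observed on a random set $S\subset[d]$. Fix $p\in(0,1)$.

**Assumption 1 (Observation rate $p$).** Possibly after enlarging the probability space, $S$ contains a $p$-random set $R$ that is independent of $X$.

The assumption holds whenever $\pi_j:=\mathbb P(j\in S\mid X,S\cap[j-1])\ge p$ for all $j$: put each $j\in S$ in $R$ with probability $p/\pi_j$. It therefore covers the heterogeneous missing completely at random model of [1], with $p=\min_jp_j$. It also covers self-masking and other MNAR mechanisms whose observation probabilities are at least $p$. We write MCAR($p$) for the case $S=R$.

**Definition 3.1.** An *imputation* is any random vector $\widehat X$ with $\widehat X_S=X_S$. Its law is denoted by $\widehat\mu$. It is *faithful* if $\widehat\mu=\mu$.

An imputation may depend on other rows, on outside information, and even on the hidden entries. A *completion* of a table is a table that agrees with it on the observed entries.

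**Bayes Risk.** Let $Y=X+\sigma Z$ with $Z\sim\mathcal N(0,I_d)$, and let $T_q$ be a $q$-random set, with $X,Z,T_q$ independent. The smallest error in predicting each entry from a noisy sample of the others is

$$\mathcal B(q,\sigma):=\sum_{j=1}^d\mathcal B_j(q,\sigma),\qquad \mathcal B_j(q,\sigma):=\mathbb E\operatorname{Var}\big(X_j\mid Y_{T_q\setminus\{j\}}\big).$$

It is nonincreasing in $q$ and nondecreasing in $\sigma$. Under MCAR($p$), the best imputation computed from $X_S$ has error $(1-p)\mathcal B(p,0)$. Posterior sampling is faithful and has twice this error. For $0\le r<p$ we set

$$\overline{\mathcal B}(r,\sigma):=\frac1{1-r}\int_r^1\mathcal B(q,\sigma)\,dq\ \le\ \mathcal B(r,\sigma),\qquad \theta:=\frac{p-r}{1-r}.$$

**Loss.** To cover unbounded data, we use the squared error softly truncated at a level $\tau>0$:

$$\ell_\tau(u):=\sum_j\tau^2\big(1-e^{-u_j^2/\tau^2}\big),\qquad (1-e^{-1})\sum_j\min(u_j^2,\tau^2)\le\ell_\tau(u)\le\|u\|^2 .$$

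### 3.2 Optimal Transport

We write $\mathbf W_2$ for the 2-Wasserstein distance. As in [1], $\mathbb{BW}(\mu,\eta)$ is the *squared* 2-Wasserstein distance between the Gaussians having the means and covariances of $\mu$ and $\eta$. It equals the minimum of $\mathbb E\|A-B\|^2$ over all pairs $(A,B)$ with these means and covariances [20]. In particular $\mathbb{BW}\le\mathbf W_2^2$, and both quantities are convex under mixtures.

## 4 Faithful Imputations Can Be Inaccurate

We begin with two examples that determine the form a positive result can take. In the first, each row is mostly zeros or mostly ones, and the imputation exchanges the two types.

**Proposition 4.1.** Under MCAR($p$), there are laws on $\{0,1\}^d$ and faithful imputations such that, for all fixed $r>0$ and $\sigma\ge0$, as $d\to\infty$,

$$\mathbb E\|\widehat X-X\|^2=\frac{1-p}{1+p}\,d,\qquad \mathcal B(r,\sigma)\le\Big(\frac p{(1+p)^2}+o(1)\Big)d .$$

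A factor of order $1/p$ over the Bayes risk is therefore unavoidable for small $p$. The second example is more severe.

**Proposition 4.2.** Fix $p,r\in(0,1)$. There are $c,C>0$, depending only on $p$ and $r$, with the following property. For all $d\ge C$ and $0<\sigma\le c$, there are a law on $[0,1]^d$ and a faithful imputation under MCAR($p$), computed from $X_S$ and independent random bits, such that

$$\mathbb E\|\widehat X-X\|^2\ge cd,\qquad \mathcal B(r,\sigma)\le Cd\,(\sigma^2+e^{-cd}).$$

In this example the low-order digits of a row store a copy of its leading digits. The imputation invents new leading digits, stores a new copy, and marks the old copies as superseded. Taking $\sigma$ exponentially small shows that a faithful imputation can be exponentially worse than the noiseless Bayes predictor. A general theorem must therefore use a benchmark that cannot read such digits.

## 5 The Wasserstein Distance Controls the Imputation Error

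### 5.1 Arbitrary Distributions

**Theorem 5.1.** Under Assumption 1, for every law $\mu$ on $\mathbb R^d$, every imputation $\widehat X$, every $r\in[0,p)$ and all $\sigma,\tau>0$,

$$\sqrt{\mathbb E\,\ell_\tau(\widehat X-X)}\ \le\ \kappa\,\Big(\mathbf W_2(\widehat\mu,\mu)+\sqrt{\overline{\mathcal B}(r,\sigma)}\Big),\qquad \kappa:=1+\sqrt{\frac1\theta\Big(1+\frac{\tau^2}{2\sigma^2}\Big)} .$$

In particular, if $X$ and $\widehat X$ take values in $[0,1]^d$, then

$$\mathbf W_2^2(\widehat\mu,\mu)\ \le\ \mathbb E\|\widehat X-X\|^2\ \le\ \frac{24}p\Big(\mathbf W_2^2(\widehat\mu,\mu)+\overline{\mathcal B}(p/2,1)\Big).\tag{1}$$

Above the Bayes risk, fidelity and accuracy are thus the same criterion, up to a factor that depends only on $p$. No rank, incoherence or smoothness condition is needed, and the constant does not depend on the dimension.

Both parts of $\kappa$ are needed. Proposition 4.1, with the data multiplied by a small number, shows that for $r>0$ the constant $\kappa^2$ cannot be replaced by anything below $(1-p^2)/p$. Our constant is therefore asymptotically exact when $0<r\ll p\ll1$ and $\tau\ll\sigma$. Proposition 4.2 shows that the growth of $\kappa^2$ like $\tau^2/\sigma^2$ cannot be improved.

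The case $r=0$ is a compression bound, which charges for all the information in a row. For $r>0$, the information already revealed at rate $r$ costs nothing. This is what turns a bound in terms of complexity into a comparison with the Bayes risk.

The compression bound already says something about finite tables. Let $\mu_n$ and $\widehat\mu_n$ be the empirical laws of the rows of a table $\mathbf X$ and of its completion $\widehat{\mathbf X}$.

**Corollary 5.2.** Let $\mathbf X\in[0,1]^{n\times d}$ be any fixed table whose rows satisfy Assumption 1. Every completion $\widehat{\mathbf X}\in[0,1]^{n\times d}$ satisfies

$$\frac1n\mathbb E\|\widehat{\mathbf X}-\mathbf X\|_{\rm F}^2\le\frac{24}p\Big(\mathbb E\,\mathbf W_2^2(\widehat\mu_n,\mu_n)+2\log n\Big).$$

When $pd\gg\log n$, a benchmark that reports both the mean squared error and the squared Wasserstein distance to the true table is reporting comparable quantities.

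### 5.2 Removing the Noise

The construction in Proposition 4.2 needs many digits per entry and an irregular law. Excluding either feature removes the need for noise.

**Categorical Data.** Suppose that $X$ and $\widehat X$ have entries in an alphabet of size $K$, and let $d_H$ be the Hamming distance. Define the noiseless Bayes error and the normalized transport distance by

$$b(q):=\frac1d\sum_j\min_f\mathbb P\big(f(X_{T_q\setminus\{j\}})\ne X_j\big),\qquad w:=\frac1d\min_{A\sim\widehat\mu,\,B\sim\mu}\mathbb E\,d_H(A,B).$$

**Theorem 5.3.** Let $g(t):=t\log(eK/t)$, with $g(0)=0$. Under Assumption 1, for every imputation and every $r\in[0,p)$,

$$\frac1d\,\mathbb E\,d_H(\widehat X,X)\le\frac{g(w)+g(b(r))}\theta .$$

This gives an exact threshold. For a sequence of laws on a fixed alphabet, let $p_c$ be the infimum of the rates $q$ for which $b(q)\to0$. If $p>p_c$, then *every* imputation with $w\to0$ gets all but a vanishing fraction of the entries right. If $p<p_c$, then under MCAR($p$) *no* imputation computed from $X_S$ does, since its error is at least $(1-p)b(p)$.

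**Log-Concave Data.** Here the noise in the benchmark only has to match the Wasserstein error per entry.

**Theorem 5.4.** Let $\mu$ be log-concave. Let $\sigma>0$, or let $\sigma=0$ if $\mu$ has a density. Fix $r\in[0,p)$ and set $s_j^2:=\sigma^2+\mathcal B_j(r,\sigma)$. Under Assumption 1, every imputation with $\mathbf W_2(\widehat\mu,\mu)\le\sigma\sqrt d$ satisfies

$$\frac1d\sum_j\mathbb P\big(|\widehat X_j-X_j|>Ls_j\big)\le\frac{16}{\theta L^{2/3}}\qquad\text{for all }L>0 .$$

With $\sigma=0$, every faithful imputation places 99% of the entries, on average, within $O(\theta^{-3/2})$ noiseless Bayes standard errors of the truth. This holds whatever the dimension and the condition number of $\mu$.

## 6 Applications to Optimal Transport with Missing Data

### 6.1 Validation-Free Selection with the Bures-Wasserstein Criterion

The Bures-Wasserstein distance sees only two moments. It satisfies an analogue of (1), in which the Bayes risk is replaced by

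$$\mathcal D(\mu):=\sum_i\min(\lambda_i,1),$$

where the $\lambda_i$ are the eigenvalues of the covariance of $\mu$. This quantity is at most the rank of the covariance. It is also at most twice the Bayes risk $\mathcal B(1,1)$ of a Gaussian with that covariance.

**Theorem 6.1.** Under Assumption 1, if $X$ and $\widehat X$ take values in $[0,1]^d$, then

$$\mathbb E\|\widehat X-X\|^2\le\frac{16}p\big(\mathbb{BW}(\widehat\mu,\mu)+4\,\mathcal D(\mu)\big).$$

Now fix a table $\mathbf X\in[0,1]^{n\times d}$. Let the mask entries $\omega_{ij}$ be independent Bernoulli variables with known parameters $p_j\ge p$. Put $p_{jl}=p_jp_l$ for $j\ne l$, and $p_{jj}=p_j$. The debiased moments of [1] can be written as

$$\widetilde m_j=\frac1{np_j}\sum_i\omega_{ij}x_{ij},\qquad \widetilde M_{jl}=\frac1{np_{jl}}\sum_i\omega_{ij}\omega_{il}x_{ij}x_{il},\qquad \widetilde\Sigma=\widetilde M-\widetilde m\widetilde m^\top .$$

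Let $\widetilde\mu=\mathcal N(\widetilde m,\widetilde\Sigma_+)$, where $\widetilde\Sigma_+$ is the positive part of $\widetilde\Sigma$. Consider finitely many completions $\widehat{\mathbf X}_\Lambda\in[0,1]^{n\times d}$, with empirical laws $\widehat\mu_\Lambda$. The criterion selects $\Lambda_\star\in\arg\min_\Lambda\mathbb{BW}(\widehat\mu_\Lambda,\widetilde\mu)$.

**Corollary 6.2.** For every table and every such family of completions,

$$\frac1n\mathbb E\|\widehat{\mathbf X}_{\Lambda_\star}-\mathbf X\|_{\rm F}^2\lesssim\frac1p\Big(\mathbb E\min_\Lambda\frac1n\|\widehat{\mathbf X}_\Lambda-\mathbf X\|_{\rm F}^2+\mathcal D(\mu_n)+\frac{d^{3/2}}{p\sqrt n}\Big).$$

The candidates may use all the observed entries in any way, and the bound does not depend on their number. It applies to iterative singular value thresholding once the output is clipped to $[0,1]$ and the observed entries are restored.

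### 6.2 Optimal Transport under an Unknown MNAR Mechanism

Under MNAR the law $\mu$ is not identified, so it cannot serve as a reference. However, the proof of Theorem 5.1 uses fidelity only to show that the imputation does not have much more entropy than the truth. We can obtain this without knowing $\mu$, by choosing the most compressible completion.

Fix countably many laws $\nu_a$ on $[0,1]^d$, with weights $w_a>0$ that sum to at most one. Let $f_a$ be the density of $\nu_a*\mathcal N(0,I_d)$, and let $\varphi_a(x):=-\mathbb E\log f_a(x+Z)$. Define

$$(\widehat{\mathbf X},\widehat a)\in\arg\min\Big\{\sum_{i=1}^n\varphi_a(z_i)+\log\frac1{w_a}\Big\},\tag{2}$$

where the minimum runs over $a$ and over completions $(z_i)_{i\le n}\in[0,1]^{n\times d}$. It is attained, because the $\varphi_a$ are continuous and uniformly bounded below. The estimator does not use $\mu$, $p$ or the mechanism. Set

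$$\varepsilon_n^2(\mu,p):=\frac{12}p\Big(\overline{\mathcal B}(p/2,1)+\inf_a\Big\{\mathbf W_2^2(\mu,\nu_a)+\frac2n\log\frac1{w_a}\Big\}\Big).$$

If the family $(\nu_a)$ is dense for $\mathbf W_2$, the infimum tends to zero for every $\mu$.

**Theorem 6.3.** Let $\mathbf X$ have $n$ i.i.d. rows with law $\mu$ on $[0,1]^d$. Suppose that Assumption 1 holds for $\mathbf X$ viewed as one vector with $nd$ entries. Then (2) satisfies

$$\frac1n\mathbb E\|\widehat{\mathbf X}-\mathbf X\|_{\rm F}^2\le\varepsilon_n^2(\mu,p).$$

Let $\mathbf X'$ be a second such table, with $m$ rows, law $\eta$ and rate $q$. Let $\widehat{\mathbf\Pi}$ be an optimal plan, of total mass one, between the two completed tables. With $\varepsilon:=\varepsilon_n(\mu,p)+\varepsilon_m(\eta,q)$,

$$\mathbb E\big|\mathbf W_2(\widehat\mu_n,\widehat\eta_m)-\mathbf W_2(\mu_n,\eta_m)\big|\le\varepsilon,\qquad \mathbb E\Big[\Big(\sum_{i,l}\widehat{\mathbf\Pi}_{il}\|x_i-x'_l\|^2\Big)^{1/2}-\mathbf W_2(\mu_n,\eta_m)\Big]\le2\varepsilon .$$

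The second bound evaluates the plan on the true rows. As the sample sizes grow, the error bound tends to a limit governed by $\sqrt{\overline{\mathcal B}/p}$. No method can improve this order.

**Proposition 6.4.** Let $p\le1/2$ and $B=kp$ for an integer $1\le k\le d$. For every sequence of estimators $\widehat W_n$, there are a law $\mu$ on $[0,1]^d$ with $\overline{\mathcal B}(p/2,1)\le B$ and a self-masking mechanism satisfying Assumption 1 such that

$$\limsup_{n\to\infty}\mathbb E\big|\widehat W_n-\mathbf W_2(\mu_n,\delta_0)\big|\ge\tfrac1{10}\sqrt{B/p}.$$

## 7 Conclusion

When the mask contains enough randomness, an imputation that keeps the observed entries cannot have the right law and be much less accurate than a noisy Bayes predictor. This justifies selecting completions by a Wasserstein criterion. It also gives the minimax order of the error of OT under an unknown missingness mechanism.

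**Limitations and Future Work.**

1. The distance $\mathbf W_2(\widehat\mu,\mu)$ is hard to estimate in high dimension. Corollary 6.2 is fully data-driven, but its benchmark is linear and it is informative only when $n\gg d/p^4$.
2. We do not give an efficient algorithm for (2).
3. Our bounds lose a factor of order $1/p$. This is unavoidable for Theorem 5.1, but a particular family such as singular value thresholding may behave better.

## A Supplementary Results and Mathematical Background

We write $H$, $h$ and $I$ for entropy, differential entropy and mutual information.

### A.1 Known Results

**Gaussian channel.** Let $V=A+\sigma Z$, with $Z$ standard Gaussian and independent of $A$. By [21], $2I(A;V)$ is the integral of the minimum mean squared error over signal-to-noise ratios in $[0,\sigma^{-2}]$. The integrand is nonincreasing, so

$$\mathbb E\|A-\mathbb E[A\mid V]\|^2\le2\sigma^2I(A;V)\le\mathbb E\|A-\mathbb EA\|^2.\tag{3}$$

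**Contraction** [22]. Let $\epsilon_j$ be independent uniform signs, let $F_j$ be $L_j$-Lipschitz, and let $c$ be any function. Then, with suprema over any set of vectors $u$,

$$\mathbb E\sup_u\Big[c(u)+\sum_j\epsilon_jF_j(u_j)\Big]\le\mathbb E\sup_u\Big[c(u)+\sum_j\epsilon_jL_ju_j\Big].\tag{4}$$

**Square roots** [23]. For positive semidefinite $A$ and $B$, the quantity $\|A^{1/2}-B^{1/2}\|_{\rm F}^2$ is at most the nuclear norm of $A-B$.

**Subadditivity.** If $G\sim\mathcal N(0,2/\tau^2)$, then $1-e^{-t^2/\tau^2}=\frac12\mathbb E|1-e^{iGt}|^2$. By Minkowski's inequality, $A\mapsto\sqrt{\mathbb E\,\ell_\tau(A)}$ is subadditive.

### A.2 Splitting the Mask

Put each element of $R$ in a set $T$ with probability $r/p$, using independent randomness, and let $U=R\setminus T$. Then $(T,U)$ is independent of $X$, and $T$ is an $r$-random set. Given $T$, the set $U$ is a $\theta$-random subset of $T^c$. With $Z$ independent of everything else, we write

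$$\Delta=\widehat X-X,\qquad Y=X+\sigma Z,\qquad \widehat Y=\widehat X+\sigma Z.$$

The error $\Delta$ vanishes on $T\cup U$, and so $\widehat Y_T=Y_T$. Note that $\widehat X$ need not be independent of $T$.

The first lemma says that avoiding a random set requires information about it.

**Lemma A.1.** Let $U$ be a $\theta$-random subset of a finite set. Let $V$ be any random element, and let $a_j=a_j(V)\in[0,\infty]$. Then

$$\theta\,\mathbb E\sum_j(1-e^{-a_j})\le\mathbb E\sum_{j\in U}a_j+I(U;V).$$

*Proof.* By monotone convergence we may assume that the $a_j$ are bounded. Let $F(U,V)=\theta\sum_j(1-e^{-a_j})-\sum_{j\in U}a_j$. For a copy $U'$ of $U$ that is independent of $V$,

$$\mathbb E\big[e^{F(U',V)}\mid V\big]=\prod_je^{\theta(1-e^{-a_j})}\big(1-\theta(1-e^{-a_j})\big)\le1.$$

The Donsker-Varadhan inequality gives $\mathbb EF(U,V)\le I(U;V)$. ∎

### A.3 The Entropy Inequality

**Lemma A.2.** Under Assumption 1, for $\sigma>0$ and with $\kappa$ as in Theorem 5.1,

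$$\mathbb E\,\ell_\tau(\Delta)\le2\sigma^2\kappa^2\big(h(\widehat Y)-h(Y)+I(X;Y_{T^c}\mid Y_T)\big).$$

Moreover, $2\sigma^2I(X;Y_{T^c}\mid Y_T)\le\overline{\mathcal B}(r,\sigma)$.

*Proof.* Let $V=(\Delta+\sigma Z)_{T^c}$ and $J=I(\Delta;V\mid X,T)$. All differential entropies below are finite, because the vectors have finite second moments and an independent Gaussian component.

**Bounding the error by $J$.** Let $M=\mathbb E[\Delta\mid V,X,T]$, which vanishes on $T$. Applying (3) conditionally on $(X,T)$ gives

$$\mathbb E\|\Delta-M\|^2\le2\sigma^2J.$$

Given $(X,T)$, the variables $U\to\Delta\to V$ form a Markov chain, so $I(U;V\mid X,T)\le J$. Apply Lemma A.1 conditionally on $(X,T)$, with $a_j=M_j^2/\tau^2$. Since $\Delta_U=0$,

$$\theta\,\mathbb E\,\ell_\tau(M)\le\mathbb E\|(M-\Delta)_U\|^2+\tau^2J\le(2\sigma^2+\tau^2)J.$$

Subadditivity now gives $\mathbb E\,\ell_\tau(\Delta)\le2\sigma^2\kappa^2J$.

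**Bounding $J$.** We have $J=h(\widehat Y_{T^c}\mid X,T)-h(\sigma Z_{T^c}\mid T)$. Given $T$, the vector $Z_T$ is independent of $(X,\widehat Y_{T^c})$. Since conditioning reduces entropy and $\widehat Y_T=Y_T$,

$$\begin{aligned}h(\widehat Y_{T^c}\mid X,T)&=h(\widehat Y_{T^c}\mid X,Z_T)\le h(\widehat Y_{T^c}\mid Y_T)\\&=h(\widehat Y\mid T)-h(Y_T\mid T)\le h(\widehat Y)-h(Y_T\mid T).\end{aligned}$$

Because $T$ is independent of $Y$, we have $h(Y_T\mid T)=h(Y)-h(Y_{T^c}\mid Y_T)$. Also $h(Y_{T^c}\mid Y_T)-h(\sigma Z_{T^c}\mid T)=I(X;Y_{T^c}\mid Y_T)$. Combining these identities proves the first claim.

**Comparison with the Bayes risk.** The function $F(q)=I(X;Y_{T_q}\mid T_q)$ is a polynomial in $q$. Differentiating in each inclusion probability, and then using the chain rule and (3), gives

$$F'(q)=\sum_jI\big(X_j;Y_j\mid Y_{T_q\setminus\{j\}}\big)\le\frac{\mathcal B(q,\sigma)}{2\sigma^2}.$$

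Since $I(X;Y_{T^c}\mid Y_T)=F(1)-F(r)$, the second claim follows by integration. ∎

### A.4 Dimension-Free Continuity of Entropy

**Lemma A.3.** Let $\sigma>0$ and let $e^{-\phi}$ be the density of $Y$. Put $W=\mathbf W_2(\widehat\mu,\mu)$ and $v=\mathbb E\|X-\mathbb E[X\mid Y]\|^2$. Then

$$h(\widehat Y)-h(Y)\le\mathbb E\phi(\widehat Y)-\mathbb E\phi(Y)\le\frac{W^2+2W\sqrt v}{2\sigma^2}.$$

*Proof.* The first inequality is the nonnegativity of relative entropy.

The function $\phi(y)-\|y\|^2/2\sigma^2$ is the negative logarithm of a Laplace transform, so it is concave. Moreover $\sigma^2\nabla\phi(y)=y-\bar x(y)$, where $\bar x(y)=\mathbb E[X\mid Y=y]$. Take an optimal coupling $(X^\circ,X^\circ+D)$ of $\mu$ and $\widehat\mu$, independent of $Z$, and let $Y^\circ=X^\circ+\sigma Z$. Concavity gives

$$\phi(Y^\circ+D)-\phi(Y^\circ)\le\frac{\langle D,\,X^\circ+\sigma Z-\bar x(Y^\circ)\rangle}{\sigma^2}+\frac{\|D\|^2}{2\sigma^2}.$$

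Take expectations. We have $\mathbb E\langle D,Z\rangle=0$, and Cauchy-Schwarz gives $\mathbb E\langle D,X^\circ-\bar x(Y^\circ)\rangle\le W\sqrt v$. ∎

## B Proofs

### B.1 Proof of Proposition 4.1

Let $t=p/(1+p)$, and let $\mu$ be the equal mixture of $\mathrm{Ber}(t)^{\otimes d}$ and $\mathrm{Ber}(1-t)^{\otimes d}$. Fill every missing entry with the symbol that is rare in the component from which $X$ was drawn.

In the first component, the entries of $\widehat X$ are independent and equal to one with probability $pt+1-p=1-t$. By symmetry the two components are exchanged, so $\widehat X$ is faithful. Each entry is wrong with probability $(1-p)(1-t)=(1-p)/(1+p)$.

To bound the Bayes risk, predict $X_j$ by $t$ or by $1-t$, according to whether the average of $Y_{T_r\setminus\{j\}}$ is below or above $1/2$. By the law of large numbers, this identifies the component with probability $1-o(1)$. Hence $\mathcal B_j(r,\sigma)\le t(1-t)+o(1)$, uniformly in $j$. ∎

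### B.2 Proof of Proposition 4.2

Constants in this proof depend only on $p$ and $r$, and $d$ is large. Let

$$\gamma=\frac{1-p}{10},\qquad L=\lceil2/\gamma\rceil,\qquad N=L^2+L+1,\qquad Q=4^{L^2},\qquad k=\lfloor r^2\gamma^2d\rfloor .$$

**A code.** A *message* is a triple $(u,i,\mathcal I)$. It consists of a content $u\in\{0,1\}^k$, a label $i\in[N]$, and a list $\mathcal I\subset[N]$ of at most $L$ labels. There are at most $2^kN2^N\le2^d$ messages.

At most $2^dQ^{d-d/L^2}=2^{-d}Q^d$ words of $[Q]^d$ agree with a given word in more than $d/L^2$ positions. A greedy choice therefore assigns to each message a codeword in $[Q]^d$, so that distinct codewords agree in at most $d/L^2\le\gamma d$ positions.

Fewer than $L$ codewords can agree with a given word in at least $\gamma d$ positions. Otherwise, inclusion-exclusion would give $d\ge L\gamma d-\binom L2d/L^2>d$.

**The rows.** Choose $A$ such that $\mathbb P(|Z_1|\ge A/2)\le\gamma$, and assume $\sigma\le1/(4AQ)$. Encode a state $(u,z)\in\{0,1\}^k\times[Q]^d$ as the row

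$$x_j=u_j/2+A\sigma z_j\in[0,1],$$

where $u_j=0$ for $j>k$. Each entry determines $(u_j,z_j)$, and distinct possible values of an entry are at least $A\sigma$ apart.

**The imputation.** Given the entries in $S$, proceed as follows.

1. Draw the missing bits of $u$ uniformly, obtaining $u'\in\{0,1\}^k$.
2. Let $\mathcal L$ be the set of messages whose codeword agrees with $z$ in at least $\gamma d$ positions of $S$. Then $|\mathcal L|<L$. Let $\mathcal I'$ be the set of their labels.
3. Let $i'$ be the least label that is neither in $\mathcal I'$ nor in the list of a message in $\mathcal L$. It exists because $N>L+L^2$.
4. Fill the missing symbols of $z$ from the codeword of $a'=(u',i',\mathcal I')$, obtaining $z'$.

Masking followed by this procedure is a Markov kernel on a finite set. Let $\mu$ be a stationary law of the kernel. The imputation is then faithful for $\mu$. Each missing entry with $j\le k$ changes by at least $1/4$ with probability at least $1/2$. Hence $\mathbb E\|\Delta\|^2\ge k(1-p)/32$.

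**The Bayes risk.** By stationarity, it is enough to predict the entries of the output state $(u',z')$ from a fresh noisy sample of them. Except with probability $e^{-cd}$, we have $|S^c|\ge8\gamma d$. Fix such an outcome of the procedure. The codeword of $a'$ agrees with $z'$ in at least $8\gamma d$ positions. The codeword of any message outside $\mathcal L\cup\{a'\}$ agrees with $z'$ in at most $2\gamma d$ positions.

Round each noisy entry in $T_r\setminus\{j\}$ to the nearest possible value. This recovers its symbol with probability at least $1-\gamma$. Give each message a score equal to the number of rounded symbols that agree with its codeword.

Each score is a sum of independent Bernoulli variables. Its mean is at least $r(1-\gamma)(8\gamma d-1)\ge7r\gamma d$ for $a'$, and at most $3r\gamma d$ for messages outside $\mathcal L\cup\{a'\}$. Let $\mathcal M$ be the set of messages with score above $5r\gamma d$. By Hoeffding's inequality and a union bound,

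$$a'\in\mathcal M\subset\mathcal L\cup\{a'\}$$

except with probability $2^kN2^Ne^{-8r^2\gamma^2d}\le Ce^{-cd}$.

On this event, $a'$ is the only element of $\mathcal M$ whose list contains the labels of all the other elements. Indeed, its list contains every label in $\mathcal L$, while no list in $\mathcal L$ contains $i'$. We thus recover $u'$, and the prediction $u'_j/2$ has error at most $AQ\sigma$. On the failure events, any prediction in $[0,1]$ has error at most one. Therefore $\mathcal B_j(r,\sigma)\le(AQ\sigma)^2+Ce^{-cd}$. ∎

### B.3 Proof of Theorem 5.1 and Corollary 5.2

In the notation of Lemma A.3, $v\le\mathcal B(1,\sigma)\le\overline{\mathcal B}(r,\sigma)$. Lemmas A.2 and A.3 give

$$\mathbb E\,\ell_\tau(\Delta)\le\kappa^2\Big(W^2+2W\sqrt v+\overline{\mathcal B}(r,\sigma)\Big)\le\kappa^2\Big(W+\sqrt{\overline{\mathcal B}(r,\sigma)}\Big)^2 .$$

This is the first claim.

For (1), take $\sigma=\tau=1$ and $r=p/2$. Whenever $r\le p/2$ we have $\theta\ge p/2$, so $\kappa^2\le(1+\sqrt3)^2/p$. For $\Delta\in[-1,1]^d$ it follows that

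$$\|\Delta\|^2\le\frac{\ell_1(\Delta)}{1-e^{-1}}\qquad\text{and}\qquad\frac{\kappa^2}{1-e^{-1}}\le\frac{12}p.\tag{5}$$

The upper bound in (1) now follows from $(a+b)^2\le2a^2+2b^2$. The lower bound holds because $(\widehat X,X)$ is a coupling of $\widehat\mu$ and $\mu$.

For the corollary, let $(X,\widehat X)$ be the rows of $(\mathbf X,\widehat{\mathbf X})$ at an independent uniform index. Assumption 1 holds with $\mu=\mu_n$ and $\widehat\mu=\mathbb E\widehat\mu_n$. By convexity, $W^2\le\mathbb E\,\mathbf W_2^2(\widehat\mu_n,\mu_n)$. Take $r=0$ and $\sigma=\tau=1$. Then $I(X;Y)\le\log n$, and (3) gives $v\le2\log n$. Lemmas A.2 and A.3 yield $\mathbb E\,\ell_1(\Delta)\le\kappa^2(W+\sqrt{2\log n})^2$, and (5) completes the proof. ∎

### B.4 Proof of Theorem 5.3

Apply Lemma A.1 conditionally on $(X,T)$, with $V=\widehat X$. Take $a_j=\infty$ if $\widehat X_j\ne X_j$, and $a_j=0$ otherwise. Then $a_j=0$ on $U$. Since $\widehat X_T=X_T$,

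$$\begin{aligned}\theta\,\mathbb E\,d_H(\widehat X,X)&\le I(U;\widehat X\mid X,T)\le H(\widehat X\mid X_T)\\&=H(\widehat X\mid T)-H(X_T\mid T)\le H(\widehat X)-H(X)+H(X\mid X_T).\end{aligned}$$

By Fano's inequality, a symbol that can be guessed with error probability $t$ has conditional entropy at most $g(t)$. The function $g$ is concave. For a coupling $(A,B)$ that attains $w$, we obtain

$$H(\widehat X)-H(X)\le H(A\mid B)\le\sum_jH(A_j\mid B_j)\le d\,g(w).$$

In the same way, $H(X\mid X_T)\le\sum_jH(X_j\mid X_{T\setminus\{j\}})\le d\,g(b(r))$. ∎

### B.5 Proof of Theorem 5.4

The law of $Y$ has a log-concave density $e^{-\phi}$. We first note that

$$\mathbb E\phi(\widehat Y)-\mathbb E\phi(Y)\le3d/2.\tag{6}$$

For $\sigma>0$ this follows from Lemma A.3 and $v\le\sigma^2d$. For $\sigma=0$ the left side is zero, since $\widehat\mu=\mu$.

**Using the posterior as noise.** Let $e^{-\psi}$ be the conditional density of $Y_{T^c}$ given $Y_T$. The function $\psi$ is convex, and it differs from $\phi(Y_T,\cdot)$ by a term that depends only on $Y_T$. Draw $Y^\circ$ from $e^{-\psi}$, independently of everything else given $Y_T$. The vector $(Y_T,Y^\circ)$ has the law of $Y$, while $(Y_T,\widehat Y_{T^c})=\widehat Y$. Hence

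$$\mathbb E\psi(\widehat Y_{T^c})-\mathbb E\psi(Y^\circ)=\mathbb E\phi(\widehat Y)-\mathbb E\phi(Y).\tag{7}$$

All terms are finite, because log-concave densities and their marginals have finite entropy.

Fix $\lambda\in(0,1/2]$. Let $V=\lambda\widehat Y_{T^c}+(1-\lambda)Y^\circ$ and $\mathcal G=(X,Z,T)$. Nonnegativity of relative entropy and convexity of $\psi$ give

$$h(V\mid\mathcal G)\le\mathbb E\psi(V)\le\lambda\,\mathbb E\psi(\widehat Y_{T^c})+(1-\lambda)\,\mathbb E\psi(Y^\circ).$$

By scaling, $h(V\mid\widehat Y,\mathcal G)=\mathbb E\psi(Y^\circ)+\mathbb E|T^c|\log(1-\lambda)$. Given $\mathcal G$, the variables $U\to\widehat Y\to V$ form a Markov chain. Subtracting the two entropies and using (6) and (7), we get

$$I(U;V\mid\mathcal G)\le I(\widehat Y;V\mid\mathcal G)\le\tfrac32\lambda d-d\log(1-\lambda)\le3\lambda d.$$

**Recovering the error from $V$.** Define $M_T=0$ and

$$M_{T^c}=\frac{V-(1-\lambda)\mathbb E[Y^\circ\mid Y_T]}\lambda-Y_{T^c}=\Delta_{T^c}+\frac{1-\lambda}\lambda\big(Y^\circ-\mathbb E[Y^\circ\mid Y_T]\big).$$

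The vector $M$ is a function of $(V,\mathcal G)$, and $\mathbb E(M_j-\Delta_j)^2\le s_j^2/\lambda^2$. By Chebyshev's inequality, the event $E_j=\{|M_j-\Delta_j|>Ls_j/2\}$ has probability at most $4/(L\lambda)^2$.

Let $a_j=\mathbf 1\{|M_j|>Ls_j/2\}$. For $j\in U$ we have $\Delta_j=0$, so $a_j=\mathbf 1_{E_j}$. Lemma A.1, applied conditionally on $\mathcal G$, gives

$$\theta(1-e^{-1})\sum_j\mathbb Ea_j\le\frac{4d}{(L\lambda)^2}+3\lambda d.$$

Finally, $\mathbb P(|\Delta_j|>Ls_j)\le\mathbb Ea_j+\mathbb P(E_j)$. For $L\ge2^{3/2}$, the choice $\lambda=L^{-2/3}$ proves the theorem. For smaller $L$, the claimed bound exceeds one. ∎

### B.6 Proof of Theorem 6.1

Let $P$ be the orthogonal projection on the span $E$ of the covariance eigenvectors with $\lambda_i\ge1$, and let $k=\dim E$. Write $u=P\Delta$ and $e=\Delta-u$.

**The small directions.** Let $m$ be the mean of $\mu$, and let $s^2=\sum_{\lambda_i<1}\lambda_i$. The $L^2$ norm of $(I-P)(X-m)$ is $s$. The $L^2$ norm of $(I-P)(\widehat X-m)$ depends only on the first two moments of $\widehat X$. By the variational formula in Section 3.2, it is at most $s+\sqrt{\mathbb{BW}(\widehat\mu,\mu)}$. Hence

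$$\mathbb E\|e\|^2\le2\,\mathbb{BW}(\widehat\mu,\mu)+8s^2.$$

**The large directions.** Let $\rho(t)=\min(t^2,1)$ and $\delta_j=\mathbf 1\{j\in R\}$. Since $|\Delta_j|\le1$, we have $\Delta_j^2\le2\rho(u_j)+2e_j^2$. Since $u_j=-e_j$ on $R$, we have $\sum_j\delta_j\rho(u_j)\le\|e\|^2$. Therefore

$$p\|\Delta\|^2\le2\sum_j(p-\delta_j)\rho(u_j)+4\|e\|^2.$$

As $\|u\|\le\|\Delta\|$, it follows that $\frac p2\|\Delta\|^2\le4\|e\|^2+\Xi$, where

$$\Xi:=\sup_{u\in E}\Big[2\sum_j(p-\delta_j)\rho(u_j)-\frac p2\|u\|^2\Big].$$

By Jensen's inequality, $\mathbb E\,\Xi$ can only increase if we replace $p-\delta_j$ by $\xi_j=\delta'_j-\delta_j$, where $\delta'$ is an independent copy of $\delta$. The $\xi_j$ are independent and symmetric, with variance at most $2p$. The function $\rho$ is 2-Lipschitz. Applying (4) conditionally on the $|\xi_j|$ gives

$$\mathbb E\,\Xi\le\mathbb E\sup_{u\in E}\Big[4\langle\xi,u\rangle-\frac p2\|u\|^2\Big]=\frac8p\,\mathbb E\|P\xi\|^2\le16k.$$

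Combining the bounds, $p\,\mathbb E\|\Delta\|^2\le16\,\mathbb{BW}(\widehat\mu,\mu)+64s^2+32k$. Since $\mathcal D(\mu)=k+s^2$, the theorem follows. ∎

### B.7 Proof of Corollary 6.2

Let $m$, $M$ and $\Sigma$ be the mean, second moment and covariance of $\mu_n$. The estimators $\widetilde m$ and $\widetilde M$ are unbiased. Summing the variances of their entries gives

$$\mathbb E\|\widetilde m-m\|^2\le\frac d{np},\qquad \mathbb E\|\widetilde M-M\|_{\rm F}^2\le\frac{d^2}{np^2}.$$

Also $\|\widetilde m\widetilde m^\top-mm^\top\|_{\rm F}\le2\sqrt d\,\|\widetilde m-m\|+\|\widetilde m-m\|^2$. Hence $\mathbb E\|\widetilde\Sigma-\Sigma\|_{\rm F}\le4d/(p\sqrt n)$. Taking the positive part does not increase this distance.

Couple the two Gaussians through a common standard Gaussian vector. The square root inequality of Section A.1 gives

$$\mathbb E\,\mathbb{BW}(\widetilde\mu,\mu_n)\le\mathbb E\|\widetilde m-m\|^2+\sqrt d\;\mathbb E\|\widetilde\Sigma_+-\Sigma\|_{\rm F}\le\frac{5d^{3/2}}{p\sqrt n}.$$

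By the triangle inequality for $\sqrt{\mathbb{BW}}$ and the definition of $\Lambda_\star$,

$$\mathbb{BW}(\widehat\mu_{\Lambda_\star},\mu_n)\le2\min_\Lambda\mathbb{BW}(\widehat\mu_\Lambda,\mu_n)+8\,\mathbb{BW}(\widetilde\mu,\mu_n).$$

Moreover, $\mathbb{BW}(\widehat\mu_\Lambda,\mu_n)\le\frac1n\|\widehat{\mathbf X}_\Lambda-\mathbf X\|_{\rm F}^2$. To conclude, apply Theorem 6.1 to a uniformly chosen row of $(\mathbf X,\widehat{\mathbf X}_{\Lambda_\star})$, and use the convexity of $\mathbb{BW}$. ∎

### B.8 Proof of Theorem 6.3

Let $\mathbf Y=\mathbf X+\mathbf Z$ and $\widehat{\mathbf Y}=\widehat{\mathbf X}+\mathbf Z$, where $\mathbf Z$ is an independent standard Gaussian matrix. The function $\sum_aw_af_a^{\otimes n}$ integrates to at most one. For every fixed $a$, we therefore have

$$\begin{aligned}h(\widehat{\mathbf Y})&\le-\mathbb E\log\sum_{a'}w_{a'}f_{a'}^{\otimes n}(\widehat{\mathbf Y})\\&\le\mathbb E\Big[\sum_i\varphi_{\widehat a}(\widehat x_i)+\log\frac1{w_{\widehat a}}\Big]\le n\,\mathbb E\varphi_a(X)+\log\frac1{w_a}.\end{aligned}$$

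The second inequality keeps only the term $a'=\widehat a$ and integrates over $\mathbf Z$. The third holds because $(\mathbf X,a)$ is feasible in (2).

The difference $\mathbb E\varphi_a(X)-h(X+Z)$ is the relative entropy of $\mu*\mathcal N(0,I_d)$ with respect to $\nu_a*\mathcal N(0,I_d)$. By joint convexity of relative entropy, it is at most $\frac12\mathbf W_2^2(\mu,\nu_a)$. Thus

$$2\big(h(\widehat{\mathbf Y})-h(\mathbf Y)\big)\le n\,\mathbf W_2^2(\mu,\nu_a)+2\log\frac1{w_a}.$$

Apply Lemma A.2 in $\mathbb R^{nd}$, with $\sigma=\tau=1$ and $r=p/2$. The rows are independent, so the Bayes risk of the table is $n$ times that of a row. Together with (5), this proves the first claim.

For any plan $\mathbf\Pi$ with uniform marginals, Minkowski's inequality gives

$$\Big|\Big(\sum_{i,l}\mathbf\Pi_{il}\|\widehat x_i-\widehat x'_l\|^2\Big)^{1/2}-\Big(\sum_{i,l}\mathbf\Pi_{il}\|x_i-x'_l\|^2\Big)^{1/2}\Big|\le\frac{\|\widehat{\mathbf X}-\mathbf X\|_{\rm F}}{\sqrt n}+\frac{\|\widehat{\mathbf X}'-\mathbf X'\|_{\rm F}}{\sqrt m}.$$

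The right side does not depend on $\mathbf\Pi$ and has expectation at most $\varepsilon$. It bounds the difference between the two minima over $\mathbf\Pi$. Twice this quantity bounds the suboptimality of $\widehat{\mathbf\Pi}$ on the true rows. ∎

### B.9 Proof of Proposition 6.4

Let $t=p/(1+p)$. Under $\mu^{(0)}$, the first $k$ entries are i.i.d. $\mathrm{Ber}(t)$. Under $\mu^{(1)}$, they are i.i.d. $\mathrm{Ber}(1-t)$. The other entries are zero and are always observed. Both laws have total variance $kt(1-t)\le B$, which bounds their Bayes risks.

In each model, mask the first $k$ entries independently. Always reveal the rare symbol, and reveal the common symbol with probability $p$. This is a self-masking mechanism that satisfies Assumption 1. Since $p(1-t)=t$, each of these entries appears as $0$, $1$ or missing with probabilities $t$, $t$ and $1-2t$ in both models. The observed data therefore have the same law.

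By the law of large numbers, $\mathbf W_2(\mu_n,\delta_0)$ converges in $L^1$ to $\sqrt{kt}$ in the first model and to $\sqrt{k(1-t)}$ in the second. For $p\le1/2$, the two limits differ by

$$\sqrt k\,\frac{1-\sqrt p}{\sqrt{1+p}}\ge\frac{\sqrt k}5=\frac15\sqrt{B/p}.$$

In at least one of the two models, the limit superior of the estimator's error is at least half of this gap. ∎
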